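\documentclass{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[title]{appendix}
\usepackage[scale=0.7]{geometry}
\usepackage{hyperref}
\title{The Worst-Case Joint Cost of Semantic and Symbolic Fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
Communication systems are increasingly asked to preserve both the meaning and the symbols of a message. Zhao et al.\ measure the loss of meaning by a divergence between the posteriors $p_{S|X}$ and $p_{S|Y}$, and find for a binary source that the stronger of the two constraints alone fixes the rate. This paper determines how far other sources can depart from that behavior. We consider finite sources, real-valued reconstructions under squared error, and any $f$-divergence held to a nontrivial level $D$. We prove that the joint rate exceeds the \emph{sum} of the two separate rates by at most a fraction $1-D/\Psi_f(D)$ of the source entropy, where $\Psi_f$ is the value of a scalar extremal problem, and we construct sources that approach this fraction. Classical distortion measures allow no excess at all. The fraction is $(1-D)/(2-D)$ for total variation and squared Hellinger distance. It is $1$ for $\chi^2$ and reverse Kullback-Leibler (KL) divergence, so two constraints that separately cost zero bits and a bounded number of bits can together cost almost as much as lossless coding. It vanishes only for KL divergence. The extremal sources have many meanings: for total variation with $k\geq2$ meanings, the largest excess lies between $\lfloor k/2\rfloor/5$ and $2.6k$ bits.
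\end{abstract}

\section{Introduction}

\hspace{1em} A compressed message often has two consumers: a person, who wants the data to look right, and an inference system, which wants to draw the right conclusion from it. A natural budget for serving both is the sum of the rates they need separately, since two descriptions can be sent side by side. Under the distortion measures of Shannon's theory \cite{Shannon}, this budget always suffices. It is important to know whether it still does when fidelity is measured at the semantic level.

Several theories describe compression for an inference task. The information bottleneck in \cite{TPB} compares posteriors by Kullback-Leibler (KL) divergence, a choice examined axiomatically in \cite{HT}. Fidelity criteria that are nonlinear in a joint distribution are treated in \cite{KS}. The framework in \cite{LZP} places one classical distortion constraint on a latent meaning and another on the observation. In rate-distortion-perception theory, the price of the additional constraint has a universal bound: perfect realism at most doubles the mean-squared error \cite{BM}. More recent works study posterior design for Gaussian sources \cite{Akyol} and the rate needed to preserve a posterior in KL divergence \cite{BPS}.

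The closest work is that of Zhao, Ma, Li, Yuan, Ye and Zhou \cite{Zhao}. They combine a symbolic constraint with a constraint on a general divergence between $p_{S|X}$ and $p_{S|Y}$, the distributions of the meaning given the observation and given its reconstruction. They prove a coding theorem and solve the doubly symmetric binary case under total variation (TV) and Hamming distortion. In that case the joint rate is the \emph{maximum} of the two separate rates. They make no claim about this interaction for other sources.

In this paper, we show that even the \emph{sum} of the separate rates can fall short by a constant fraction of the source entropy. For finite sources with real-valued reconstructions under squared error, we find the exact worst-case fraction for every $f$-divergence and every nontrivial distortion level. The main step is a lower bound. We build sources for which a short symbolic description spoils the posterior, and for which essentially the only repair is to send the whole observation part of the time.

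Some ingredients have classical relatives. The mean is the best center for every distribution essentially only under Bregman divergences \cite{BGW}, and KL divergence is the only Bregman divergence that is also an $f$-divergence \cite{JCNVW}. These facts anticipate the special role of KL divergence below. Our scalar inequality for TV is a version of the Cover-Hart bound \cite{CH}, and the one for power divergences also follows from Sibson's formula for the best center \cite{Sibson}. These results compare centers and give no lower bound on a coding rate. To our knowledge, neither the failure of the sum budget nor its size has been established before.

Section \ref{sec:form} sets up the problem, and Section \ref{sec:main} states the matching upper and lower bounds. Section \ref{sec:closed} evaluates them for common divergences. Section \ref{sec:k} treats a bounded number of meanings, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

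\section{Problem Formulation}\label{sec:form}

\hspace{1em} This section recalls the model of \cite{Zhao}, shows how its two constraints can conflict, and defines the quantities that measure the conflict. Rates are in bits and $\log$ has base $2$.

\subsection{System Model}

\hspace{1em} A \emph{source} is a distribution $p_{S,X}$ on $\mathcal S\times\mathcal X$, where the set of meanings $\mathcal S$ and the set of observations $\mathcal X\subset\mathbb R^d$ are finite. The reconstruction $Y$ takes values in $\mathbb R^d$. The symbolic distortion is $\|x-y\|^2$, as in the experiments of \cite{Zhao}. The semantic distortion is $d_f(p_{S|x},p_{S|y})$, where
\begin{equation}
d_f(P,Q)=\sum_{s}Q(s)f\!\left(\frac{P(s)}{Q(s)}\right)
\end{equation}
and $f:(0,\infty)\to\mathbb R$ is convex and not affine, with $f(1)=0$. We use the usual conventions $f(0)=f(0+)$, $0f(0/0)=0$ and $0f(a/0)=af'(\infty)$, where $f'(\infty)=\lim_{t\to\infty}f(t)/t$. The divergence $d_f$ is nonnegative, jointly convex and lower semicontinuous, and it obeys the data processing inequality \cite[Ch.~7]{PW}. Its largest possible value is
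\begin{equation}
\bar D_f=f(0)+f'(\infty)\in(0,\infty].
\end{equation}
We call a level $D$ \emph{nontrivial} if $0<D<\bar D_f$.

A code maps $n$ i.i.d.\ observations to a message $W_n$ and then to $Y^n$. It may use shared or local randomness independent of the source. A triple $(R,D_p,D_o)$ is achievable if, along some sequence of codes, the upper limits of
\begin{equation}\label{eq:op}
\frac{H(W_n)}n,\qquad \max_i E\,d_f(p_{S_i|X_i},p_{S_i|Y_i}),\qquad \max_iE\|X_i-Y_i\|^2
\end{equation}
are at most $R$, $D_p$ and $D_o$, respectively. Let $R^O(D_p,D_o)$ be the least rate in the closure of the achievable set, and let
\begin{equation}\label{eq:RI}
R^I(D_p,D_o)=\inf\bigl\{I(X;Y):\ E\,d_f(p_{S|X},p_{S|Y})\le D_p,\ E\|X-Y\|^2\le D_o\bigr\},
\end{equation}
where $S-X-Y$ is a Markov chain. Theorem 1 and the proof of Theorem 2 in \cite{Zhao} give
\begin{equation}\label{eq:coding}
\lim_{\epsilon\downarrow0}R^I(D_p+\epsilon,D_o+\epsilon)\le R^O(D_p,D_o)\le R^I(D_p,D_o).
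\end{equation}

\textbf{Remark:} Criterion \eqref{eq:op} is that of the revised version of \cite{Zhao}. The original version defines the maximum inside the expectation. Our results are stated for \eqref{eq:op}, although Theorem \ref{th:lower} holds under both definitions.

\subsection{Why Can Two Constraints Cost More Than Their Sum?}\label{sec:why}

\hspace{1em} The decoder does not get to choose $p_{S|y}$. Everything in the reconstruction enters this posterior, including information that was sent for symbolic purposes only, and such information can increase the semantic distortion.

\textbf{Example 1:} Let the observation consist of a uniform sign $\sigma$ and an independent bit $B$ with $P(B=1)=1/4$. Let $S$ be binary with $P(S=1|\sigma,B)=(1+\sigma B)/2$. A constant reconstruction has TV distortion $\frac12E|\sigma B|=1/8$. A reconstruction that reveals exactly $\sigma$ has TV distortion $\frac12E|B-\frac14|=3/16$.

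If the symbolic constraint forces $\sigma$ to be revealed, further bits are needed just to return to the semantic quality that was available for free. Our question is how many.

\subsection{Mathematical Formulation}

\hspace{1em} We begin with the quantity to be determined.

\begin{definition} Separate Rates and Worst-Case Excess:
Let $R_p(D_p)$ be \eqref{eq:RI} without the symbolic constraint, and let $R_o(D_o)$ be \eqref{eq:RI} without the semantic constraint. The worst-case excess at level $D$ is
\begin{equation}
\mathcal E_f(D)=\sup\frac{R^O(D,D_o)-R_p(D)-R_o(D_o)}{H(X)},
\end{equation}
where the supremum is over all sources with $H(X)>0$ and all $D_o>0$.
\end{definition}

A \emph{description} is a finite-valued random variable $T$ with $S-X-T$, together with a reconstruction $y(t)\in\mathbb R^d$ for each value $t$. As a benchmark, we let the decoder announce any distribution in place of the posterior.

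\begin{definition} Classical Rate Distortion Function:
$R^C(D_p,D_o)$ is the infimum of $I(X;T)$ over descriptions $T$ and distributions $Q_t$ on $\mathcal S$ such that
\begin{equation}\label{eq:RC}
E\,d_f(p_{S|X},Q_T)\le D_p,\qquad E\|X-y(T)\|^2\le D_o.
\end{equation}
\end{definition}

This is Shannon's function for two ordinary distortion measures. The last definition isolates the effect seen in Example 1 and involves no coding.

\begin{definition} Refinement Function:
An admissible pair $(L,G)$ consists of finite-valued random variables with $L>0$ and $EL=1$. With $M=E[L|G]$, put
\begin{equation}
\Phi_0=Ef(L),\qquad \Phi_1=E\bigl[Mf(L/M)\bigr].
\end{equation}
The refinement function is $\Psi_f(D)=\sup\{\Phi_1:\ (L,G)\text{ admissible},\ \Phi_0\le D\}$.
\end{definition}

Here $L$ plays the role of a likelihood ratio, and $\Phi_0$ and $\Phi_1$ are the distortions before and after $G$ is disclosed.

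\textbf{Remark:} Let $G$ be constant, and let $L$ equal $t$ or $1/t$ with probabilities $1/(1+t)$ and $t/(1+t)$. Then
\begin{equation}\label{eq:trivial}
\Phi_1=\Phi_0=\frac{f(t)+tf(1/t)}{1+t},
\end{equation}
which takes every value in $[0,\bar D_f)$ as $t$ ranges over $(0,1]$. Hence $\Psi_f(D)\ge D$ at every nontrivial level. We read $D/\infty$ as $0$.

\section{Limits of the Joint Rate}\label{sec:main}

\hspace{1em} A real-valued reconstruction can carry a label in its low-order digits at negligible symbolic cost. This gives the following basic property, proved in Appendix \ref{app:prop}.

\begin{proposition}\label{prop} Reduction to Descriptions:
For $D_p,D_o>0$, both $R^O(D_p,D_o)$ and $R^I(D_p,D_o)$ equal the infimum of $I(X;T)$ over descriptions satisfying
\begin{equation}\label{eq:desc}
E\,d_f(p_{S|X},p_{S|T})\le D_p,\qquad E\|X-y(T)\|^2\le D_o.
\end{equation}
The infima defining $R_p$ and $R_o$ may also be restricted to finite-valued $Y$.
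\end{proposition}

From now on we write $R(D_p,D_o)$ for this common value. We first bound it from above.

\begin{theorem}\label{th:upper}
Let $D$ be nontrivial, $D_o>0$ and $\tau=D/\Psi_f(D)$. For every source, $R^C(D,D_o)\le R_p(D)+R_o(D_o)$ and
\begin{equation}\label{eq:upper}
R^C(D,D_o)\le R(D,D_o)\le\tau R^C(D,D_o)+(1-\tau)H(X).
\end{equation}
If $\Psi_f(D)<\infty$, then also
\begin{equation}\label{eq:relax}
R(\Psi_f(D),D_o)\le R^C(D,D_o).
\end{equation}
\end{theorem}

The scheme behind \eqref{eq:upper} uses a classical description with probability $\tau$ and otherwise sends the observation losslessly. Details are in Appendix \ref{app:upper}.

Lossless transmission looks like a wasteful way to repair a posterior. Our main result shows that, in the worst case, no code does better to first order.

\begin{theorem}\label{th:lower}
Let $D$ be nontrivial, $0<\Gamma<\Psi_f(D)$ and $0<\epsilon<1$. There are $D_o>0$ and $c_0<\infty$, depending only on $f,D,\Gamma,\epsilon$, with the following property. For all integers $b\ge0$ and $r\ge1$, some source with $\mathcal X\subset\mathbb R$ satisfies
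\begin{equation}\label{eq:cheap}
b+r\le H(X)\le b+r+c_0,\qquad R_p(D)=0,\qquad R_o(D_o)\le b+c_0,
\end{equation}
and, for every $D'>0$,
\begin{equation}\label{eq:lower}
R(D',D_o)\ge(1-\epsilon)b+\Bigl(1-\frac{D'}{\Gamma}-\epsilon\Bigr)r-c_0.
\end{equation}
\end{theorem}

The observation in this construction has a coarse part, which the symbolic constraint forces into the open, and an $r$-bit key. The key scrambles the distribution of the meaning through a pairwise independent hash function \cite{CW}. Once the coarse part is known, the semantic distortion is at least $\Gamma$ unless the posterior gives the true key a probability bounded away from zero. Doing so takes nearly all $r$ bits. The proof is in Appendix \ref{app:lower}.

Theorem \ref{th:upper} gives $R-R_p-R_o\le(1-\tau)H(X)$. In Theorem \ref{th:lower}, take $b=0$ and $D'=D$, let $r\to\infty$, and then let $\Gamma\uparrow\Psi_f(D)$ and $\epsilon\downarrow0$. The two bounds meet.

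\begin{corollary}\label{cor}
For every $f$-divergence and every nontrivial level $D$,
\begin{equation}
\mathcal E_f(D)=1-\frac{D}{\Psi_f(D)}.
\end{equation}
\end{corollary}

Theorem \ref{th:upper} is sharp in two further senses. First, letting $b/(b+r)\to\beta\in[0,1]$ gives sources with $R_p+R_o\le(\beta+o(1))H(X)$ whose joint rate comes arbitrarily close to $(\tau\beta+1-\tau)H(X)$. So the upper bound in \eqref{eq:upper} is tight whatever share of the entropy the separate rates occupy. Second, the level $\Psi_f(D)$ in \eqref{eq:relax} cannot be lowered. For any $0<D'<\Psi_f(D)$, the difference $R(D',D_o)-R_p(D)-R_o(D_o)$ is unbounded over sources.

\textbf{Remark:} Theorem \ref{th:lower} does not depend on having a continuum of reconstructions. The codes that give \eqref{eq:cheap} use finitely many integers, and restricting the alphabet can only increase the joint rate. These codes meet their distortion levels for every source symbol, and $E\max\ge\max E$, so the theorem also holds with the maximum inside the expectations in \eqref{eq:op}. Theorem \ref{th:upper} does use the richness of $\mathbb R^d$, through Proposition \ref{prop}.

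\section{Worst-Case Excess for Common Divergences}\label{sec:closed}

\hspace{1em} The refinement function has a closed form for TV and for the whole family of power divergences. Theorem \ref{th:closed}, proved in Appendix \ref{app:closed}, lists the values.

\begin{theorem}\label{th:closed}
At every nontrivial level $D$, the functions $\Psi_f$ and $\mathcal E_f$ are as follows.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{l|c|c|c}
Divergence & $f(t)$ & $\Psi_f(D)$ & $\mathcal E_f(D)$\\ \hline
TV & $|t-1|/2$ & $D(2-D)$ & $\dfrac{1-D}{2-D}$\\
Power, $0<\alpha<1$ & $1-t^\alpha$ & $1-(1-D)^{1/\alpha}$ & $1-\dfrac{D}{1-(1-D)^{1/\alpha}}$\\
KL & $t\ln t$ & $D$ & $0$\\
Reverse KL & $-\ln t$ & $\infty$ & $1$\\
Power, $\alpha<0$ or $\alpha>1$ & $t^\alpha-1$ & $\infty$ & $1$
\end{tabular}
\end{center}
\end{theorem}

Squared Hellinger distance is the case $\alpha=1/2$ and has the same excess as TV. As $D\downarrow0$, the excess tends to $1/2$ for TV and to $1-\alpha$ for $0<\alpha<1$. For reverse KL and $\chi^2$ divergence ($\alpha=2$), the separate rates give no protection. One of them can be zero and the other bounded while the joint rate is nearly $H(X)$, even after the semantic level is relaxed by any fixed factor.

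The zero in the table is the only one among all $f$-divergences, as we prove in Appendix \ref{app:KL}.

\begin{theorem}\label{th:KL}
If $d_f$ is not a positive multiple of KL divergence, then $\mathcal E_f(D)>0$ at every nontrivial level $D$.
\end{theorem}

Thus the sum budget either suffices for all sources or fails by an amount linear in the entropy. The binary solution in \cite{Zhao} uses TV, while the experiments there use KL divergence. These two choices lie on opposite sides of this dichotomy.

\section{Sources with a Bounded Number of Meanings}\label{sec:k}

\hspace{1em} The sources of Theorem \ref{th:lower} have more meanings as $r$ grows, whereas a classification task fixes $|\mathcal S|$. For TV, the largest excess in bits is proportional to the number of meanings.

\begin{theorem}\label{th:k}
Let $d_f$ be TV and let $k\ge2$. Every source with $|\mathcal S|=k$ satisfies, for all $D_p,D_o>0$,
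\begin{equation}\label{eq:kup}
R(D_p,D_o)\le R_p(D_p)+R_o(D_o)+(1+\log3)k.
\end{equation}
Conversely, there are a source with $|\mathcal S|=k$ and a level $D_o>0$ such that
\begin{equation}\label{eq:klow}
R_p(1/8)=0,\qquad R_o(D_o)\le1,\qquad R(1/8,D_o)\ge1+\tfrac15\lfloor k/2\rfloor.
\end{equation}
\end{theorem}

The upper bound quantizes the residual error of the posterior. The lower bound uses $\lfloor k/2\rfloor$ copies of Example 1 that share one sign, so a single bit of symbolic fidelity forces order $k$ further bits. In particular, the sum budget already fails with two meanings and four observations. The proof is in Appendix \ref{app:k}.

\section{Conclusion}\label{sec:concl}

\hspace{1em} For finite sources with real-valued reconstructions under squared error, we determined the largest fraction of the entropy by which the joint semantic and symbolic rate can exceed the sum of the separate rates. It equals $1-D/\Psi_f(D)$, and among $f$-divergences it is zero only for KL divergence. For every other choice, the cost of each requirement alone can badly understate the cost of both. Two questions remain open: the best constant in Theorem \ref{th:k}, and the worst case when the reconstruction alphabet must equal the source alphabet under Hamming distortion.

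\begin{appendices}

\section{Proof of Proposition \ref{prop}}\label{app:prop}

\hspace{1em} Throughout the appendices we write $\theta_x=p_{S|x}$, so that $p_{S|T}=E[\theta_X|T]$.

Let $\tilde R(D_p,D_o)$ be the infimum over descriptions satisfying \eqref{eq:desc}. The description $T=X$ has zero distortions, so $\tilde R\le H(X)$. Choosing between two descriptions by an independent coin, and including the coin in $T$, averages the mutual information and both distortions. Hence $\tilde R$ is convex and finite, and therefore continuous on $(0,\infty)^2$.

Suppose $T$ satisfies \eqref{eq:desc} with some $D_o'<D_o$ in place of $D_o$. Move the points $y(t)$ slightly so that they are distinct and the squared error stays below $D_o$. Then $Y=y(T)$ determines $T$, so $R^I(D_p,D_o)\le\tilde R(D_p,D_o')$. Letting $D_o'\uparrow D_o$ gives $R^I\le\tilde R$.

Conversely, let $Y$ be feasible in \eqref{eq:RI} and put $\mu_y=p_{X|y}$. The vector
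\[
F(y)=\Bigl(\mu_y,\ H(\mu_y),\ \sum_x\mu_y(x)\,d_f\Bigl(\theta_x,\sum_{x'}\mu_y(x')\theta_{x'}\Bigr),\ \sum_x\mu_y(x)\|x-y\|^2\Bigr)
\]
is integrable. The mean of an integrable finite-dimensional random vector is a finite convex combination of its values \cite{Richter}, so $EF(Y)=\sum_t\lambda_tF(y_t)$. Put $P(T=t,X=x)=\lambda_t\mu_{y_t}(x)$ and $y(t)=y_t$. This preserves the law of $X$, the mutual information and both distortions, so $\tilde R\le R^I$. Dropping one coordinate of $F$ proves the statement about $R_p$ and $R_o$. Finally, continuity and \eqref{eq:coding} give $R^O=R^I$. \hfill$\square$

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

\hspace{1em} Choosing $Q_t=p_{S|t}$ gives $R^C\le R$. Next, take finite-valued $Y_1$ and $Y_2$ that are feasible for $R_p(D)$ and $R_o(D_o)$, and make them conditionally independent given $X$. Then $T=(Y_1,Y_2)$, $Q_T=p_{S|Y_1}$ and $y(T)=Y_2$ satisfy \eqref{eq:RC}, and $I(X;T)\le I(X;Y_1)+I(X;Y_2)$. Therefore
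\begin{equation}\label{eq:sub}
R^C(D,D_o)\le R_p(D)+R_o(D_o)\qquad\text{for all }D,D_o>0.
\end{equation}

If $\Psi_f(D)=\infty$, the remaining claim is $R\le H(X)$, which was shown above. So assume $\Psi_f(D)<\infty$, and let $T$ and $Q_T$ satisfy \eqref{eq:RC} with $D_p=D$. For $0<\delta<1$ and a distribution $P$ on $\mathcal S$, write $P^\delta=(1-\delta)P+\delta/|\mathcal S|$. Given $(X,T)$, draw $J\in\mathcal S$ from $Q_T^\delta$, and set
\[
L=\frac{\theta_X^\delta(J)}{Q_T^\delta(J)},\qquad G=(T,J).
\]
This pair is admissible. Since $J$ and $X$ are independent given $T$, we have $M=p_{S|T}^\delta(J)/Q_T^\delta(J)$. Consequently,
\[
\Phi_0=E\,d_f(\theta_X^\delta,Q_T^\delta)\le(1-\delta)D,\qquad \Phi_1=E\,d_f(\theta_X^\delta,p_{S|T}^\delta),
\]
where the inequality is joint convexity. Thus $\Phi_1\le\Psi_f(D)$. Letting $\delta\downarrow0$ and using lower semicontinuity, we obtain
\[
E\,d_f(\theta_X,p_{S|T})\le\Psi_f(D).
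\]
By Proposition \ref{prop}, this proves \eqref{eq:relax}.

Now use $T$ with probability $\tau$ and the description $X$ otherwise, recording which was used. The semantic distortion is at most $\tau\Psi_f(D)=D$, and the symbolic distortion is at most $\tau D_o\le D_o$. The mutual information is $\tau I(X;T)+(1-\tau)H(X)$. Taking the infimum over $T$ proves \eqref{eq:upper}. \hfill$\square$

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

\textbf{Step 1: A nearly extremal array.} Choose an admissible pair with $\Phi_0\le D$ and $\Phi_1>\Gamma$. Replace $L$ by $(1-\delta)L+\delta$ with $\delta$ small. By convexity this makes $\Phi_0<D$, and by continuity it keeps $\Phi_1>\Gamma$.

For a large integer $q$, assign values of $G$ to the rows of a $q\times q$ array with frequencies approximating the law of $G$. Fill each row with values of $L$, with frequencies approximating the corresponding conditional law. Divide all entries by their average, which tends to $1$ as $q\to\infty$. By continuity, for some $q$ we obtain an array $\ell:\mathbb Z_q^2\to(0,\infty)$ with average $1$ and row means $m(g)=q^{-1}\sum_w\ell(g,w)$ such that
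\begin{equation}\label{eq:array}
\frac1{q^2}\sum_{g,w}f(\ell(g,w))\le D,\qquad \frac1{q^2}\sum_{g,w}m(g)f\!\left(\frac{\ell(g,w)}{m(g)}\right)>\Gamma.
\end{equation}
Let $\ell^*$ be the largest entry. Again by continuity, we can fix $0<\eta\le\epsilon/32$ such that every array $m'$ with $|m'(g,w)-m(g)|\le2\eta\ell^*$ for all $g,w$ is positive and satisfies
\begin{equation}\label{eq:robust}
\frac1{q^2}\sum_{g,w}m'(g,w)f\!\left(\frac{\ell(g,w)}{m'(g,w)}\right)\ge\Gamma.
\end{equation}
Set $D_o=\eta^2$ and $c_0=2+\log(1/\eta)+2\log q$. None of these choices depends on $b$ or $r$.

\textbf{Step 2: The source.} Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Let
\[
K\in\{0,\dots,q2^b-1\},\qquad C\in\mathbb Z_q,\qquad A\in\{0,1\}^r
\]
be independent and uniform, and put $Z=K\bmod q$. Fix an injection $\iota$ from $\mathbb Z_q\times\{0,1\}^r$ into $[0,\eta]$, and let $X=K+\iota(C,A)$. Then $H(X)=b+r+2\log q$. We write $z,c,a$ for the values of $Z,C,A$ determined by an observation $x$.

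For $v=(v_0,\dots,v_r)\in\mathbb Z_q^{r+1}$, let $h_a(v)=v_0+\sum_{i=1}^ra_iv_i\in\mathbb Z_q$. If $a\ne a'$, the image of the homomorphism $v\mapsto(h_a(v),h_{a'}(v))$ contains $(1,1)$ and one of $(1,0)$ and $(0,1)$, so it is all of $\mathbb Z_q^2$. Hence $h_a(v)$ and $h_{a'}(v)$ are independent and uniform when $v$ is uniform. Take $\mathcal S=\mathbb Z_q\times\mathbb Z_q^{r+1}$ and define
\begin{equation}
\varphi_x(u,v)=\bigl(z+u,\ c+h_a(v)\bigr)\in\mathbb Z_q^2,\qquad \theta_x(u,v)=q^{-r-2}\,\ell\bigl(\varphi_x(u,v)\bigr).
\end{equation}
The map $\varphi_x$ carries the uniform law on $\mathcal S$ to the uniform law on $\mathbb Z_q^2$, so $\theta_x$ is a probability distribution.

Averaging over $(Z,C)$ shows that $p_S$ is uniform. By \eqref{eq:array}, $d_f(\theta_x,p_S)\le D$ for every $x$, so a constant reconstruction gives $R_p(D)=0$. The reconstruction $Y=K$ has squared error at most $\eta^2$, so $R_o(D_o)\le b+\log q$. This proves \eqref{eq:cheap}.

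\textbf{Step 3: The symbolic constraint reveals $K$.} Let $T$ be any description satisfying \eqref{eq:desc} at levels $(D',\eta^2)$. Let $\hat K$ be a point of the range of $K$ nearest to $y(T)$. If $\hat K\ne K$, then $|y(T)-X|\ge\frac12-\eta\ge\frac14$. Hence $P(\hat K\ne K)\le16\eta^2\le\epsilon$, and Fano's inequality gives
\begin{equation}\label{eq:K}
I(K;T)\ge(1-\epsilon)b-1.
\end{equation}
Define
\[
\zeta(x,t)=P(Z\ne z\mid T=t),\qquad \pi(x,t)=P(A=a\mid T=t),
\]
and write $\zeta,\pi$ for their values at $(X,T)$. If $Z'$ is a conditionally independent copy of $Z$ given $T$, then $E\zeta=P(Z'\ne Z)$. Each of $Z$ and $Z'$ differs from $\hat K\bmod q$ with probability at most $16\eta^2$, so $E\zeta\le32\eta^2$. By Markov's inequality,
\begin{equation}\label{eq:zeta}
P(\zeta>\eta)\le32\eta\le\epsilon.
\end{equation}

\textbf{Step 4: An unidentified key costs distortion $\Gamma$.} Fix $(x,t)$ with $\zeta(x,t)\le\eta$ and $\pi(x,t)\le\eta$. We compute the images of distributions on $\mathcal S$ under $\varphi_x$.
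\begin{itemize}
\item The image of $\theta_x$ is $q^{-2}\ell(g,w)$.
\item If $x'$ has $z'=z$ and $a'\ne a$, the image of $\theta_{x'}$ is $q^{-2}m(g)$, by the independence of $h_a$ and $h_{a'}$.
\item For every $x'$, the image of $\theta_{x'}$ has all entries in $[0,q^{-2}\ell^*]$.
\end{itemize}
Given $T=t$, the observations in the second item have probability at least $1-2\eta$. So the image of $p_{S|t}$ is $q^{-2}m'(g,w)$ with $|m'(g,w)-m(g)|\le2\eta\ell^*$. Data processing and \eqref{eq:robust} give $d_f(\theta_x,p_{S|t})\ge\Gamma$.

It follows that $D'\ge\Gamma\,P(\pi\le\eta,\ \zeta\le\eta)$. With \eqref{eq:zeta}, this yields
\begin{equation}\label{eq:pi}
P(\pi\le\eta)\le D'/\Gamma+\epsilon.
\end{equation}

\textbf{Step 5: Identifying the key costs rate.} When $\pi>\eta$, we have $\log(1/\pi)\le\log(1/\eta)$. When $\pi\le\eta$, we use $\log(1/\pi)=r+\log(2^{-r}/\pi)\le r+2^{-r}/\pi$. Since $E[1/\pi]\le2^r$,
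\begin{equation}\label{eq:A}
H(A|T)=E\log(1/\pi)\le rP(\pi\le\eta)+\log(1/\eta)+1.
\end{equation}
Because $K$ and $A$ are independent functions of $X$, we have $I(X;T)\ge I(K;T)+I(A;T)$. Combining \eqref{eq:K}, \eqref{eq:pi} and \eqref{eq:A} gives
\[
I(X;T)\ge(1-\epsilon)b+(1-D'/\Gamma-\epsilon)r-2-\log(1/\eta).
\]
Proposition \ref{prop} now gives \eqref{eq:lower}. \hfill$\square$

\section{Proof of Theorem \ref{th:closed}}\label{app:closed}

\hspace{1em} By Corollary \ref{cor}, it suffices to compute $\Psi_f$. When $f(0)<\infty$, we may use pairs with $L\ge0$ and $M>0$ to bound $\Psi_f$ from below. Indeed, replacing $L$ by $(1-\delta)L+\delta$ makes such a pair admissible, does not increase $\Phi_0$, and changes $\Phi_1$ by $o(1)$ as $\delta\downarrow0$. In all the examples below, $G\in\{0,1\}$ and $P(G=1)=g$.

\textbf{Total variation.} Here $1-\Phi_0=E\min(L,1)$ and $1-\Phi_1=E\min(L,M)$. Let $\rho=E[\min(L,1)|G]$. Since $\rho\le\min(M,1)$, we have $\min(L,M)\ge\rho\min(L,1)$. Hence
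\[
1-\Phi_1\ge E\rho^2\ge(E\rho)^2=(1-\Phi_0)^2,
\]
which gives $\Psi_f(D)\le D(2-D)$.

For the reverse inequality, take $g<1-D$ and $p=D/(1-g)$. Given $G=1$, let $L=1+D/g^2$ with probability $g$. Given $G=0$, let $L=0$ with probability $p$. In all other cases let $L=1$. Then $EL=1$ and $\Phi_0=E(1-L)^+=D$. The value of $M$ is $1+D/g$ on $G=1$ and $1-p$ on $G=0$. Therefore
\[
\Phi_1=E(M-L)^+=D(1-g)+D(1-p)\longrightarrow D(2-D)\qquad(g\downarrow0).
\]

\textbf{Upper bound for $0<\alpha<1$.} Let $\rho=E[L^\alpha|G]$. Jensen's inequality gives $\rho\le M^\alpha$, and so
\[
1-\Phi_1=E[\rho M^{1-\alpha}]\ge E\rho^{1/\alpha}\ge(E\rho)^{1/\alpha}=(1-\Phi_0)^{1/\alpha}.
\]

\textbf{Lower bounds for $0<\alpha<1$, reverse KL and $\alpha<0$.} In these cases $f$ is decreasing and $f'(\infty)=0$, so there is $\lambda\in(0,1)$ with $f(\lambda)=D$. Given $G=1$, let $L=\Lambda:=\lambda+(1-\lambda)/g^2$ with probability $g$. In all other cases let $L=\lambda$. Then $EL=1$ and $\Phi_0\le f(\lambda)=D$. On $G=0$ we have $L=M$. On $G=1$ we have $M=M_1:=\lambda+(1-\lambda)/g$. Thus
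\[
\Phi_1=gM_1\bigl[(1-g)f(\lambda/M_1)+gf(\Lambda/M_1)\bigr].
\]
As $g\downarrow0$, we have $gM_1\to1-\lambda$, $\lambda/M_1\to0$ and $g\Lambda/M_1\to1$. The last limit gives $gf(\Lambda/M_1)\to f'(\infty)=0$. Hence $\Phi_1\to(1-\lambda)f(0)$. This equals $1-(1-D)^{1/\alpha}$ when $0<\alpha<1$, and it is infinite in the other two cases.

\textbf{The case $\alpha>1$.} Fix $g\in(0,1)$ with $g+(1-g)^{1-\alpha}\le1+D$. For $0<t<1$, put $\Lambda=t^{-1/(\alpha-1)}$. Given $G=1$, let $L=\Lambda$ with probability $t/\Lambda$ and $L=0$ otherwise, so that $M=t$ and $E[L^\alpha|G=1]=1$. Given $G=0$, let $L=(1-gt)/(1-g)$. Then $EL=1$ and $\Phi_0\le g+(1-g)^{1-\alpha}-1\le D$, while $\Phi_1=g(t^{1-\alpha}-t)\to\infty$ as $t\downarrow0$.

\textbf{KL divergence.} Here $\Phi_1=\Phi_0-E[M\ln M]\le\Phi_0$ by Jensen's inequality. Together with \eqref{eq:trivial}, this gives $\Psi_f(D)=D$. \hfill$\square$

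\section{Proof of Theorem \ref{th:KL}}\label{app:KL}

\hspace{1em} Suppose $\mathcal E_f(D)=0$ at a nontrivial level $D$, so that $\Psi_f(D)=D$. We first claim that
\begin{equation}\label{eq:mono}
\Phi_1\le\Phi_0\quad\text{for every admissible pair.}
\end{equation}
Otherwise, take a pair with $\Phi_1>\Phi_0$ and use it with a small probability $w$. With probability $1-w$, use a pair from \eqref{eq:trivial} of value $(D-w\Phi_0)/(1-w)\in(0,\bar D_f)$. Include the choice in $G$. The resulting pair has distortion $D$ before disclosure and more than $D$ afterwards, a contradiction.

Next we show that $f$ is differentiable at $1$. By convexity, $f(1+t)=\beta t+\gamma|t|+o(t)$ with $\gamma\ge0$. Take $\sigma$ and $B$ as in Example 1, and let $L=1+t\sigma B$ and $G=\sigma$. As $t\downarrow0$, we have $\Phi_0=\gamma t/4+o(t)$ and $\Phi_1=3\gamma t/8+o(t)$. So \eqref{eq:mono} forces $\gamma=0$.

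Let $\psi(t)=tf'(t)-f(t)$, which is defined outside a countable set. Let $L_0>0$ have mean $1$ and take finitely many values, all in the domain of $\psi$. Fix $m>0$. With a small probability $w$, let $G=1$ and $L=m$. Otherwise, let $G=0$ and $L=\lambda L_0$, where
\[
\lambda=\frac{1-wm}{1-w}=1-w(m-1)+O(w^2).
\]
This pair is admissible, and
\begin{align*}
\Phi_0-\Phi_1&=wf(m)+(1-w)E\bigl[f(\lambda L_0)-\lambda f(L_0)\bigr]\\
&=w\bigl[f(m)-(m-1)E\psi(L_0)\bigr]+o(w).
\end{align*}
By \eqref{eq:mono}, $f(m)\ge(m-1)E\psi(L_0)$ for all $m>0$. Thus $E\psi(L_0)$ is a subgradient of $f$ at $1$, and it must equal $f'(1)=\psi(1)$.

Taking $L_0$ supported on two points $t_1<1<t_2$ gives
\[
\frac{\psi(t_1)-\psi(1)}{t_1-1}=\frac{\psi(t_2)-\psi(1)}{t_2-1}.
\]
Hence $\psi(t)=c_1t+c_2$ on its domain, for some constants $c_1,c_2$. The function $f(t)/t$ is locally Lipschitz, vanishes at $1$, and has derivative $\psi(t)/t^2$ almost everywhere. Integration gives $f(t)=c_1t\ln t+c_2(t-1)$. Since $f$ is convex and not affine, $c_1>0$, so $d_f$ is a positive multiple of KL divergence. \hfill$\square$

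\section{Proof of Theorem \ref{th:k}}\label{app:k}

\textbf{Upper bound.} Let $T$ and $Q_T$ satisfy \eqref{eq:RC}. Put $\xi_s=\theta_X(s)-Q_T(s)$, so that $\sum_sE|\xi_s|\le2D_p$. Let $\delta=4D_p/k$, and let $N_s$ be $\xi_s/\delta$ rounded to a nearest integer. Then $|N_s|\le2|\xi_s|/\delta$, so $\sum_sE|N_s|\le k$. Comparing the law of $N_s$ with the distribution $2^{-|j|}/3$ on the integers gives $H(N_s)\le\log3+E|N_s|$. Hence $T'=(T,(N_s)_{s\in\mathcal S})$ satisfies
\[
I(X;T')\le I(X;T)+(1+\log3)k.
\]
Given $T'$, each $\theta_X(s)$ lies in an interval of length $\delta$, so its mean absolute deviation is at most $\delta/2$. The TV distortion of $T'$ is therefore at most $k\delta/4=D_p$. Keeping the reconstruction $y(T)$ preserves the symbolic distortion. Proposition \ref{prop} and \eqref{eq:sub} now give \eqref{eq:kup}.

\textbf{Lower bound.} Let $r=\lfloor k/2\rfloor$ and $0<\eta<1/8$. Let $\sigma$ be a uniform sign and $B_1,\dots,B_r$ be bits with $P(B_j=1)=1/4$, all independent. Define
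\[
X=\sigma+\eta\sum_{j=1}^r2^{-j}B_j,\qquad \theta_X(j,\pm)=\frac{1\pm\sigma B_j}{2r},\qquad D_o=\eta^2.
\]
If $k$ is odd, one meaning is left unused. The TV distortion of a description $T$ is
\begin{equation}\label{eq:tvT}
\frac1{2r}\sum_{j=1}^rE\bigl|\sigma B_j-E[\sigma B_j|T]\bigr|.
\end{equation}
This equals $1/8$ for constant $T$, so $R_p(1/8)=0$. The reconstruction $Y=\sigma$ shows that $R_o(D_o)\le1$.

Now let $T$ satisfy both constraints, and let $\hat\sigma\in\{-1,1\}$ be the sign of $y(T)$. A sign error implies $|X-y(T)|\ge1/2$, so $P(\hat\sigma\ne\sigma)\le4\eta^2$. Put $\pi_j=P(B_j=1|T)$. Since $\hat\sigma$ is a function of $T$,
\[
E|B_j-\pi_j|=E\bigl|\hat\sigma B_j-E[\hat\sigma B_j|T]\bigr|\le E\bigl|\sigma B_j-E[\sigma B_j|T]\bigr|+16\eta^2.
\]
The left side equals $\frac12\bigl(1-E(1-2\pi_j)^2\bigr)$. Because \eqref{eq:tvT} is at most $1/8$, we obtain
\[
\frac1r\sum_{j=1}^rE(1-2\pi_j)^2\ge\frac12-32\eta^2.
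\]
Let $h_2$ denote binary entropy. The function
\[
\phi(u)=h_2\!\left(\frac{1-\sqrt u}2\right)=1-\frac1{\ln2}\sum_{i\ge1}\frac{u^i}{2i(2i-1)}
\]
is concave and decreasing on $[0,1]$, and $H(B_j|T)=E\phi\bigl((1-2\pi_j)^2\bigr)$. Independence, Fano's inequality and Jensen's inequality give
\[
I(X;T)\ge I(\sigma;T)+\sum_{j=1}^rI(B_j;T)\ge1-h_2(4\eta^2)+r\Bigl[h_2\bigl(\tfrac14\bigr)-\phi\bigl(\tfrac12-32\eta^2\bigr)\Bigr].
\]
Since $h_2(1/4)>0.811$ and $\phi(1/2)<0.601$, the right side is at least $1+r/5$ when $\eta$ is small enough. Proposition \ref{prop} gives \eqref{eq:klow}. \hfill$\square$

\end{appendices}

\end{document}
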